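# Limits on Representing and Reverse-Engineering Piecewise Linear Functions with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous piecewise linear (CPWL) function with $q$ convex pieces has an exact ReLU network with $O(q^2)$ neurons in every input dimension. Such a network can be found in polynomial time from the inequalities of the pieces. We study how far these two statements can be strengthened.

First, the inequalities cannot be replaced by black-box access. Even given all linear components and a ball inside every piece, an algorithm may need $2^{\Omega(\sqrt q)}$ evaluations to approximate the function. We prove a matching upper bound when the pieces are spread evenly over the components. For arbitrary functions in dimension $6\le n\le q^{1/2-\varepsilon}$, the optimal number of evaluations is $q^{\Theta(n)}$.

Second, convexity cannot be relaxed to star-shapedness. If each piece is star-shaped with respect to a ball, the worst-case number of neurons is $2^{\Theta(q)}$, even at unrestricted depth.

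Third, the running time can be improved. Given the inequalities, an explicit formula produces a network in strongly polynomial time.

## 1 Introduction

ReLU networks compute exactly the CPWL functions (Arora et al., 2018), and two hidden layers suffice if size is ignored (Brunck et al., 2026). Chen, Garudadri and Rao (2022), CGR for short, gave a size bound that is quadratic in the number of convex pieces and independent of the dimension. They also proposed an algorithm for finding the network and presented it as a way to reverse-engineer a network from its function.

Their algorithm uses two kinds of information. It recovers the linear components by evaluating the function on one ball inside each piece. It then solves linear programs over the inequalities of the pieces. An observer of a black box can hope to collect the first kind of information, but is not handed the second.

One might expect the balls to be enough. The usual obstacle to reconstruction is a small bump at an unknown place, and a ball in every piece seems to expose every bump. We show that it does not. We construct bumps whose faces all continue into a part of the graph that is the same wherever the bump is. The same construction shows that the quadratic size bound fails exponentially for star-shaped pieces.

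### 1.1 Key results and contributions

**An exponential lower bound for reverse-engineering.** Reconstruction can require $2^{\Omega(\sqrt q)}$ evaluations, even with a ball in every piece of a minimum family of pieces. The bound is unconditional and applies to randomized and approximate algorithms.

**Matching upper bounds.** If each of the $k$ components is used by at most $c$ pieces, then $2^{O(\sqrt{kc})}$ evaluations suffice. This matches the lower bound when $kc=O(q)$. In low dimension, the exponents match up to a constant factor without this condition.

**An exponential lower bound on neurons.** Functions with $q$ star-shaped pieces can require $\Omega(2^{q/18})$ neurons, whatever the depth and the weights.

**A strongly polynomial construction.** CGR left open whether their algorithm, which relies on linear programming, is strongly polynomial. We solve the same task in strongly polynomial time by a different method.

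## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\sigma(t)=\max(0,t)$, and $e_i$ for the standard basis vectors. Networks are layered ReLU networks, as in CGR. Our lower bounds also allow skip connections.

**Definition 1.** A *family of pieces* for $p:\mathbb R^n\to\mathbb R$ is a finite cover of $\mathbb R^n$ by closed sets with nonempty interior, on each of which $p$ is affine. A function with such a family is *CPWL*. The distinct affine functions $f_1,\dots,f_k$ that occur are its *components*. The *multiplicity* $c$ of the family is the largest number of pieces sharing a component.

As in CGR, pieces may overlap. Sets with empty interior can be dropped from any finite closed cover, so excluding them changes nothing. A family with $q$ pieces satisfies $k\le q\le kc$. We call it *balanced* if $kc\le5q$; any larger constant would also work.

A point $x$ is *generic* if $f_1(x),\dots,f_k(x)$ are distinct. Its *label* is then the unique $l$ with $p(x)=f_l(x)$. Since $p$ is continuous, the label is locally constant.

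**Definition 2.** In the *reconstruction problem*, $p$ has an unknown family of convex pieces. For each piece, the algorithm receives its component and a ball contained in it. The algorithm may query $p(x)$ adaptively at arbitrary real points. It must output a ReLU network for $p$, of any size, with probability at least $2/3$.

Supplying the components is only a convenience, since $n+1$ queries per ball determine them.

**Definition 3.** A set $X$ is *star-shaped with respect to a ball* if there is a ball $B\subseteq X$ such that every segment from $B$ to $X$ lies in $X$.

This is the standard relaxation of convexity in finite element analysis (Brenner and Scott, 2008). The ball matters, because every cone is star-shaped with respect to its apex.

## 3 Limits on finding and representing CPWL functions

### 3.1 Bounds in prior work

Rolnick and Kording (2020) and Daniely and Granot (2021) recover networks from queries under assumptions on the network. Goldberg and Kwek (2000) study learning one convex polytope from an interior point and membership queries. Xu et al. (2021) build max-min expressions from samples. These are exact on each sampled region in which the order of the components is fixed.

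On the negative side, Chen, Gollakota, Klivans and Meka (2022) prove hardness of query learning under cryptographic assumptions. Unconditional bounds usually hide one of many disjoint targets, as in Angluin (1988), and our last step is that argument. The new part is making it work when the algorithm already has a ball in every piece. We know of no earlier lower bound in that setting.

Concerning size, Zanotti (2025a) showed that convexity is unnecessary in the plane: $O(q)$ neurons suffice for $q$ pieces with connected interiors. In high dimension, counting max-min expressions gives lower bounds exponential in $k$, but gives no control over the shape of the pieces.

### 3.2 New bounds

All proofs are in Appendix B.

**Theorem 1.** *Let $r\ge3$ and $m\ge2$. There are $m^{r-1}$ CPWL functions on $\mathbb R^{2r}$, each with a family of convex pieces satisfying*
$$k=r(2m+1),\qquad c=(r-1)(3m+1),\qquad q=r(r-1)(3m+1)+4rm\le4r^2m,$$
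*such that the following hold.*

*(a) For each function, $q$ is the minimum number of convex pieces.*

*(b) A single list of $q$ balls and components is a valid input for all of the functions.*

*(c) Suppose an algorithm receives this list and makes at most $Q$ queries. If it approximates each of the functions with error less than $1/2$ on $[0,2m]^{2r}$, with probability at least $2/3$, then*
$$Q\ge\tfrac23\,m^{r-1}-1.$$

*Parts (b) and (c) also hold for families of at most $8r^2m$ convex pieces with disjoint interiors.*

The functions are $2$-Lipschitz in the maximum norm, so the hardness does not come from steep slopes or numerical precision.

For the upper bound, define an *$l$-test* to be a set of at most $c$ inequalities of the form $f_j>f_l$ or $f_j<f_l$, with distinct indices $j\ne l$. An $l$-test is *confirmed* once a queried point with label $l$ satisfies all its inequalities. A generic point is *explained by $l$* if every $l$-test that it satisfies is confirmed.

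> **Algorithm 1.** Reconstruct a CPWL function from queries.
>
> 1. While some generic point is explained by no index, query it and record its label.
> 2. Give each generic point the label that explains it.
> 3. Output a network for the continuous function determined by these labels.

**Theorem 2.** *Algorithm 1 reconstructs $p$ exactly. Its number of queries is at most*
$$k\sum_{s=0}^{\min(n,c)}2^s\binom{k-1}{s}\ \le\ \min\Big(k(2k)^{\min(n,c)},\ k\,e^{\sqrt{8kc}}\Big).$$

In particular, polynomially many queries suffice when the multiplicity is bounded.

**Corollary 1.** *Consider the worst-case number of queries for reconstruction with at most $q$ convex pieces, as $q\to\infty$.*

*(a) For balanced families in unrestricted dimension, it is $2^{\Theta(\sqrt q)}$.*

*(b) For arbitrary families in dimension $6\le n\le q^{1/2-\varepsilon}$, with $\varepsilon>0$ fixed, it is $q^{\Theta(n)}$.*

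We next turn from finding a small network to its existence.

**Theorem 3.** *For every large $r$ there is a $2$-Lipschitz CPWL function on $\mathbb R^{2r}$ with these properties.*

*(a) It has a family of at most $6r$ pieces with disjoint interiors, each star-shaped with respect to a ball.*

*(b) Every ReLU network approximating it with error less than $1/2$ on $[-1,1]^{2r}$ has $\Omega(2^{r/3})$ hidden neurons.*

*Conversely, $O(q2^q)$ neurons exactly represent every CPWL function with $q$ pieces of any shape.*

Finally, when the pieces are convex and their inequalities are known, no linear programs are needed.

**Theorem 4.** *Suppose $q$ polyhedral pieces are given by $N$ inequalities in total, together with their components. A strongly polynomial algorithm finds an exact ReLU network with $O(N+q\log N)$ hidden neurons and $O(\log N)$ layers. It performs $O(nN+q\log q)$ arithmetic operations and comparisons on the input numbers.*

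Apart from the $q\log q$ term, this operation count is proportional to the number of input entries. If the interiors are disjoint and the inequalities are irredundant, then $N\le q(q-1)$. The network then has $O(q^2)$ neurons and $O(\log q)$ layers, as in CGR's Theorem 1.

### 3.3 Limitations

For unbalanced families in unrestricted dimension, our query bounds are $2^{\Omega(\sqrt q)}$ and $2^{O(q)}$, and we do not close this gap. Theorem 2 bounds queries and not running time. The function in Theorem 3 comes from a counting argument. We do not determine the optimal number of neurons for $q$ convex pieces.

## 4 A ball inside a piece does not reveal where the piece ends

### 4.1 The construction

Fix $r\ge3$ and write $x=(y,z)\in\mathbb R^r\times\mathbb R^r$. Let $y_{(2)}$ be the second largest coordinate of $y$, and put
$$\alpha_i=\frac1{r-1}\sum_{l\ne i}y_l,\qquad \mu_i=\max_{l\ne i}y_l.$$
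Then $\alpha_i\le\mu_i$ and $y_{(2)}\le\mu_i$.

Let $\Sigma$ be a finite alphabet. For $a\in\Sigma$, let $\theta_a:\mathbb R\to\mathbb R$ be CPWL functions such that
$$\theta_a(t)\ge0\ \Longrightarrow\ \theta_{a'}(t)\le0\quad\text{for all }a'\ne a.\tag{1}$$
For $i\in[r]$, $a\in\Sigma$ and $u\in\Sigma^r$, define
$$\tau_{i,a}=\alpha_i+\theta_a(z_i),\qquad T_i=\max_a\tau_{i,a},\qquad\beta_u=\min_i\tau_{i,u_i}.$$
The function $\beta_u$ is the bump with address $u$. For $S\subseteq\Sigma^r$, set
$$g_S=\max\Big(\max_i\min(y_i,T_i),\ \max_{u\in S}\beta_u\Big),\qquad p_S=\max(y_{(2)},g_S).\tag{2}$$
An empty maximum is $-\infty$. We also use
$$R_i=\max_{l\ne i}\min(y_l,T_l)\le\mu_i,\qquad M_{i,a}=\max_{u\in S:\,u_i=a}\ \min_{l\ne i}\tau_{l,u_l}.$$

**Lemma 1.** *The following hold at every point.*

*(a) If $\theta_a(z_i)\ge0$, then $g_S=\max(R_i,E_{i,a})$, where $E_{i,a}=\min\big(\tau_{i,a},\max(y_i,M_{i,a})\big)$.*

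*(b) If $E_{i,a}\ge\mu_i$, then $p_S=E_{i,a}$.*

*(c) If $T_i\le\mu_i\le y_i$, then $p_S=\mu_i$.*

*(d) If $\beta_u>g_\emptyset$, then $\theta_{u_i}(z_i)>0$ for all $i$.*

### 4.2 Proof sketch

By Lemma 1(d), a bump shows only at points that spell out its whole address. Now follow one of its faces in coordinate $i$ while increasing $y_i$. The function $\tau_{i,a}$ does not change, while every $\tau_{l,a'}$ with $l\ne i$ increases. Eventually all constraints that depend on the rest of the address are slack. A ball placed there lies in the same convex piece as the face, yet carries no information about the address.

Each bump rests on $r$ different components $y_i$. On each of them it removes a corner with $\Theta(r)$ sides, and covering what remains takes $\Theta(r)$ convex pieces. The term $y_{(2)}$ keeps the rest of the graph equally simple. Hiding $r$ bits therefore costs $\Theta(r^2)$ pieces, which explains the square root.

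The next lemma shows that a cost of this kind is unavoidable. It allows Algorithm 1 to work like Valiant's (1984) elimination algorithm for formulas with short clauses.

**Lemma 2.** *Let $p$ have a family of convex pieces of multiplicity $c$. If $x$ is generic and its label is not $l$, then some $l$-test is satisfied by $x$ and by no generic point with label $l$.*

Theorem 4 comes from integrating the slope of $p$ along a ray. The length of the part of the ray inside a polyhedron is a simple CPWL function of the starting point.

## 5 Broader impact

Visiting every piece of a piecewise linear model does not make it easy to copy or to audit. A black-box test can observe every piece and still miss a deviation of constant size. Given the inequalities of the pieces, however, converting a piecewise affine controller or finite element function into a network is inexpensive.

## A Lemmas

We use four published facts.

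- **F1** (CGR, Lemmas 2 and 3). The maximum or minimum of $m$ affine functions has a network with $\lceil\log_2m\rceil+1$ layers and fewer than $6m$ hidden neurons. Carrying one value through one layer costs two neurons.
- **F2** (Ovchinnikov, 2002, Theorem 2.1). Every CPWL function equals $\max_{J\in\mathcal J}\min_{j\in J}f_j$ for some family $\mathcal J$ of subsets of $[k]$.
- **F3** (Bartlett et al., 2019, Theorem 8 of the arXiv version). The signs of the functions computed by a ReLU architecture with $W$ parameters and $U$ units form a class of VC dimension $O(WU)$.
- **F4** (Ajtai et al., 1983). There are explicit sorting networks on $q$ inputs with depth $O(\log q)$.

For Lemmas 3–5, take $\Sigma=[m]$ and $\theta_a(t)=1-|t-2a|$, which satisfy (1). Then
$$\tau_{i,a}=\min(w^+_{i,a},w^-_{i,a}),\qquad w^s_{i,a}=\alpha_i+1+s(z_i-2a)\quad(s=\pm1).$$

Identify $[m]$ with $\mathbb Z_m$, and let $S$ be one of the $m^{r-1}$ cosets of the diagonal subgroup of $\mathbb Z_m^r$. For each $(i,a)$ there is exactly one $u\in S$ with $u_i=a$. In any expression indexed by $(i,a)$, the letter $u$ denotes this word. Thus $M_{i,a}$ is the minimum of the $2(r-1)$ affine functions $w^s_{j,u_j}$ with $j\ne i$.

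Put $J_0=(-\infty,2]$, $J_a=[2a,2a+2]$ for $0<a<m$, and $J_m=[2m,\infty)$. In the table, $j\ne i$ and $s=\pm1$. The index $a$ ranges over $\{0,\dots,m\}$ in the first row and over $[m]$ in the others.

| Set | Defining conditions | Value of $p_S$ |
|---|---|---|
| $F_{i,j,a}$ | $T_i\le y_j=\mu_i\le y_i$ and $z_i\in J_a$ | $y_j$ |
| $G_{i,a,j,s}$ | $\mu_i\le y_i\le\tau_{i,a}$ and $w^s_{j,u_j}\le y_i$ | $y_i$ |
| $P_{i,a,s}$ | $\mu_i\le w^s_{i,a}\le\min(w^{-s}_{i,a},y_i)$ | $w^s_{i,a}$ |
| $H_{i,a,s}$ | $\mu_i\le w^s_{i,a}\le\min(w^{-s}_{i,a},M_{i,a})$ | $w^s_{i,a}$ |

**Lemma 3.** *These sets form a family of convex pieces for $p_S$, with the stated values. Each contains a ball that does not depend on $S$.*

**Lemma 4.** *No family of convex pieces for $p_S$ is smaller.*

**Lemma 5.** *The function $p_S$ also has a family of at most $8r^2m$ convex pieces with disjoint interiors. Its index set, its components and a ball in each piece can be chosen independently of $S$.*

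The last lemma is a form of the sorting solution to Klee's (1977) measure problem.

**Lemma 6.** *Consider $e$ nonempty compact intervals. Sort their left endpoints as $\lambda_1\le\dots\le\lambda_e$ and, separately, their right endpoints as $\eta_1\le\dots\le\eta_e$. Their union has length*
$$\eta_e-\lambda_1-\sum_{j<e}\sigma(\lambda_{j+1}-\eta_j).$$

## B Proofs

### B.1 Proof of Lemma 1

(a) By (1), $T_i=\tau_{i,a}$. In (2), the terms $\min(y_l,T_l)$ with $l\ne i$ have maximum $R_i$. The term $\min(y_i,T_i)$ and the bumps with $u_i=a$ have maximum $E_{i,a}$.

Suppose $u_i\ne a$, and choose $l\ne i$ with $y_l=\mu_i$. By (1), $\beta_u\le\tau_{i,u_i}\le\alpha_i\le y_l$. Since also $\beta_u\le T_l$, we get $\beta_u\le R_i$.

(b) We have $\tau_{i,a}\ge E_{i,a}\ge\mu_i\ge\alpha_i$, so (a) applies. Both $R_i$ and $y_{(2)}$ are at most $\mu_i$.

(c) Here $y_{(2)}=\mu_i$, and every term of $g_S$ is at most $\max(R_i,T_i)\le\mu_i$.

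(d) For every $l$ we have $\min(y_l,T_l)<\beta_u\le T_l$, and hence $y_l<\beta_u$. It follows that $\alpha_i<\beta_u\le\tau_{i,u_i}$ for every $i$. ∎

### B.2 Proof of Lemma 2

Let $Z$ be the union of the pieces with component $f_l$. A generic point lies in $Z$ exactly when its label is $l$.

Call such a piece $X$ *separated* if, for some $j\ne l$, the open side of $\{f_j=f_l\}$ containing $x$ is disjoint from $X$. Choose one such strict inequality for each separated piece. These inequalities form an $l$-test. Its solution set $O$ is open and convex, contains $x$, and misses every separated piece.

Suppose a generic point $x'\in O$ has label $l$. Perturb $x'$ so that the line through $x$ and $x'$ avoids every intersection of two distinct hyperplanes of the form $\{f_a=f_b\}$. This is possible because the excluded positions lie in finitely many hyperplanes.

Let $v$ be the first point of the closed set $Z$ on the segment from $x$ to $x'$. Then $v\ne x$. Let $X\ni v$ be a piece with component $f_l$.

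The points of the segment just before $v$ are generic and share a label $j\ne l$. By continuity, $v$ lies on the hyperplane $\Pi=\{f_j=f_l\}$. A small ball around $v$ meets no other hyperplane of the arrangement. Its open half on the side of $x$ therefore consists of generic points with label $j$, and so misses $X$.

Since $X$ is convex and contains $v$, it misses the whole open side of $\Pi$ containing $x$. Thus $X$ is separated and $X\cap O=\emptyset$. But $v\in O$ by convexity, a contradiction. ∎

### B.3 Proof of Lemma 3

*Convexity and values.* The functions $\tau_{i,a}$ and $M_{i,a}$ are concave, and $\mu_i$ is convex. On $\{z_i\in J_a\}$, the function $T_i$ is the maximum of $w^-_{i,a}$ and $w^+_{i,a+1}$, with undefined terms omitted. So all four sets are polyhedra. The value on $F$ follows from Lemma 1(c), and the other values follow from Lemma 1(b).

*Covering.* Given a point, choose $i$ with $y_i$ largest. If $T_i\le\mu_i$, the point lies in some $F_{i,j,a}$. Otherwise choose $a$ with $\tau_{i,a}=T_i>\mu_i$. There are three cases.

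- If $\tau_{i,a}\le y_i$, the point lies in some $P_{i,a,s}$.
- If $\tau_{i,a}>y_i\ge M_{i,a}$, it lies in some $G_{i,a,j,s}$.
- Otherwise $\beta_u>y_i$. Choose $(j,s)$ with $w^s_{j,u_j}=\beta_u$. The point lies in $H_{j,u_j,s}$.

*Balls.* Consider the following points, whose unlisted coordinates are zero.

- For $F_{i,j,a}$, take $y=(r-1)(2e_i+e_j)$ and $z_i=2a+1$. Then $T_i=1<y_j<y_i$.
- For $G_{i,a,j,s}$, take $y=e_i/2$, $z_i=2a$ and $z_j=-5sm$. Then $\mu_i=0$ and $\tau_{i,a}=1$. For every $a'$ we have $w^s_{j,a'}\le\alpha_j+1-3m<0$.
- For $P_{i,a,s}$ and $H_{i,a,s}$, take $y=2m(r-1)e_i$ and $z_i=2a-s/2$. Then $\mu_i=0$, $w^s_{i,a}=1/2$ and $w^{-s}_{i,a}=3/2$. For all $l\ne i$ and all $a'$ we have $\tau_{l,a'}=2m+1-2a'\ge1$.

At each point, all linear inequalities defining the set hold strictly, for every $S$. There are finitely many $S$, so a common radius exists. ∎

### B.4 Proof of Lemma 4

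We choose an interior point in each piece. For any two chosen points with the same component $f$, we show that $p_S\ne f$ somewhere on the segment between them. These properties survive small perturbations, so the points can be made generic. No convex piece can then contain two of them, which proves the lemma. Put $K=10(2m+1)$.

*Component $y_i$.* Let $y^*_i=0$ and $y^*_l=-1/4$ for $l\ne i$. At $y^*$, every $\alpha_l$ lies in $[-1/4,0)$.

In $G_{i,a,j,s}$, choose $(y^*,\,2u-se_j)$. In $F_{j,i,a}$, choose $y^*$ with its $j$-th coordinate changed to $1$, together with $z=(2a+1)e_j+Ke_i$. These are interior points, and $y_i=0$ on every segment between them. There are five kinds of pairs.

1. Two $F$-points with different $j$. At the midpoint, two coordinates of $y$ equal $3/8$, so $p_S>0$.
2. Two $F$-points with the same $j$. Somewhere between them, $z_j=2a'$ for some $a'\in[m]$. There $p_S\ge\min(1,\alpha_j+1)>0$.
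3. Two $G$-points with the same $a$. At the midpoint, $|z_l-2u_l|\le1/2$ for all $l$. Hence $p_S\ge\beta_u\ge1/4$.
4. Two $G$-points with different $a$. Somewhere between them, $z_i$ is an odd integer. There $T_i=\mu_i=-1/4$, and Lemma 1(c) gives $p_S=-1/4$.
5. A $G$-point and an $F$-point. One tenth of the way from the $G$-point, $\mu_i=-1/8$ and $z_i\ge2m+1$. Hence $T_i\le\alpha_i\le\mu_i$, and Lemma 1(c) gives $p_S=-1/8$.

*Component $w^s_{i,a}$.* Both points have $z_i=2a-s/2$. In $H_{i,a,s}$, take $y=0$ and $z_l=2u_l$ for $l\ne i$. In $P_{i,a,s}$, take $y=e_i$ and $z_l=K$ for $l\ne i$. The component equals $1/2$ along the segment.

One tenth of the way from the $H$-point, $y=e_i/10$ and $z_l\ge2m+1$ for $l\ne i$. So $M_{i,a}\le1/10$, and Lemma 1(b) gives $p_S=1/10$. ∎

### B.5 Proof of Lemma 5

Keep the sets $F$ and $H$. Add the condition $w^s_{j,u_j}=M_{i,a}$ to $G_{i,a,j,s}$. Replace $P_{i,a,s}$ by the $2(r-1)$ sets
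$$P_{i,a,s}\cap\{w^{s'}_{j,u_j}=M_{i,a}\le w^s_{i,a}\},\qquad j\ne i,\ s'=\pm1.$$
The discarded part of $P_{i,a,s}$ lies in $H_{i,a,s}$. We obtain a cover by $r(r-1)(7m+1)+2rm\le8r^2m$ polyhedra.

Pieces with different components have disjoint interiors. Two pieces with the same component are separated in one of the following ways:

- by which coordinate of $y$ is largest;
- by the interval containing a coordinate of $z$, using that $|z_i-2a|\le1$ on $G_{i,a,j,s}$;
- by which affine function attains $M_{i,a}$;
- by the sign of $M_{i,a}-w^s_{i,a}$.

For the new $G$-sets, keep the points from B.3. For the new $P$-sets, take $y=e_i$, $z_i=2a-s/2$, $z_j=-5s'm$, and all other coordinates zero. At these points, the designated minimizer is at most $\alpha_j+1-3m<0$. Every competing function in $M_{i,a}$ is at least $\alpha_j+1-2m$. So all inequalities are again strict for every $S$. ∎

### B.6 Proof of Lemma 6

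If $t$ is not an endpoint, the number of intervals containing $t$ is $\#\{j:\lambda_j<t\}-\#\{j:\eta_j<t\}$. Also $\lambda_j\le\eta_j$ for every $j$. So the union has the same length as $\bigcup_j[\lambda_j,\eta_j]$. The latter set is $[\lambda_1,\eta_e]$ with the gaps $(\eta_j,\lambda_{j+1})$ removed. ∎

### B.7 Proof of Theorem 1

Take the functions $p_S$ of Appendix A. Counting the sets in the table gives $k$, $c$ and $q$. Lemma 4 gives (a), Lemma 3 gives (b), and Lemma 5 supplies the families with disjoint interiors.

For (c), suppose $p_S(x)\ne p_\emptyset(x)$. Then $\beta_u(x)>g_\emptyset(x)$ for some $u\in S$. By Lemma 1(d), $|z_i-2u_i|<1$ for all $i$, which determines $u$. The cosets are disjoint, so each query point distinguishes at most one $p_S$ from $p_\emptyset$.

Next, $p_S(0,2u)$ equals $1$ if $u\in S$ and $0$ otherwise. So no output has error less than $1/2$ for two different cosets.

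Fix the random choices of the algorithm, and run it for at most $Q$ queries with answers from $p_\emptyset$. All but at most $Q$ cosets produce this same run, and its output is acceptable for at most one of those. The algorithm thus succeeds on at most $Q+1$ cosets. Averaging over the random choices gives $Q+1\ge\frac23m^{r-1}$. ∎

### B.8 Proof of Theorem 2 and Corollary 1

By Lemma 2, a point explained by $l$ has label $l$. At termination, the algorithm therefore knows $p$ on a dense set, and hence everywhere. Facts F1 and F2 provide a network. Whether a point is explained depends only on the order of the components there, so step 1 is a finite search.

A queried point with label $l$ was not previously explained by $l$, so it confirms a new $l$-test. There are $\sum_{s\le c}2^s\binom{k-1}s$ such tests.

Moreover, two queried points with label $l$ lie in different cells of the arrangement $\{f_j=f_l\}_{j\ne l}$, since otherwise the first would explain the second. There are at most $\sum_{s\le n}\binom{k-1}s$ cells, a count also used by Zanotti (2025b).

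Summing over $l$ gives the stated sum, which is at most $k(2k)^{\min(n,c)}$. Since $s!\le c^s$ for $s\le c$, we also have
$$\sum_{s\le c}2^s\binom{k-1}s\le\sum_{s\ge0}\frac{(2kc)^s}{(s!)^2}\le\Big(\sum_{s\ge0}\frac{(2kc)^{s/2}}{s!}\Big)^2=e^{\sqrt{8kc}}.$$

For Corollary 1(a), the upper bound is $qe^{\sqrt{40q}}$. For the lower bound, apply Theorem 1 with $m=2$ and $r=\lfloor\sqrt{q/8}\rfloor$. That family has $7r^2+r$ pieces and $kc=35r(r-1)$, so it is balanced.

For Corollary 1(b), the upper bound is $q(2q)^n$. For the lower bound, take $r=\lfloor n/2\rfloor$ and $m=\lfloor q/(4r^2)\rfloor$, adding a dummy coordinate if $n$ is odd. Then $m\ge\lfloor q^{2\varepsilon}\rfloor$ and $r-1\ge n/4$. ∎

### B.9 Proof of Theorem 3

Take $\Sigma=\{\pm1\}$ and $\theta_s(t)=st$, and let $S\subseteq\Sigma^r$ be arbitrary. Each $\tau_{i,s}$ is now affine, and $g_S$ is $2$-Lipschitz in the maximum norm. For each $(i,s)$, write $\tau=\tau_{i,s}$ and $M=M_{i,s}$, and define
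$$\begin{aligned}
A_{i,s}&=\{\mu_i\le\tau\le M\},\\
C_{i,s}&=\{sz_i\ge0,\ \max(R_i,M)\le\tau\le y_i\},\\
D_{i,s}&=\{sz_i\ge0,\ \max(R_i,M)\le y_i\le\tau\}.
\end{aligned}$$
Omit $A_{i,s}$ if $M=-\infty$. On $A_{i,s}$ we have $\tau\ge\alpha_i$, so $sz_i\ge0$ there as well. By Lemma 1(a), $g_S=\tau$ on $A_{i,s}\cup C_{i,s}$ and $g_S=y_i$ on $D_{i,s}$.

*Covering.* Suppose first that $g_S=\min(y_i,T_i)$ for some $i$. Choose $s$ with $sz_i\ge0$. Then $T_i=\tau$, $R_i\le g_S$ and $\min(\tau,M)\le g_S$.

- If $\tau>y_i$, then $M\le y_i$, and the point lies in $D_{i,s}$.
- If $M\le\tau\le y_i$, it lies in $C_{i,s}$.
- If $\tau\le y_i$ and $M>\tau$, then each $l\ne i$ has $T_l\ge M>\tau\ge\min(y_l,T_l)$. Hence $y_l\le\tau$, and the point lies in $A_{i,s}$.

Otherwise $g_S=\beta_u>g_\emptyset$ for some $u\in S$. As in the proof of Lemma 1(d), every $y_l$ is below $\beta_u$. The point lies in $A_{i,u_i}$ for any $i$ attaining the minimum in $\beta_u$.

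*Disjoint interiors.* Only pieces with equal components need checking. The sets $A_{i,s}$ and $C_{i,s}$ meet inside $\{\tau=M\}$, and $D_{i,+}$ and $D_{i,-}$ meet inside $\{z_i=0\}$. Both of these sets have empty interior.

*Star-shapedness.* Expanding the maxima and minima writes each piece as a finite union of intersections of half-spaces. Consider the point $y=2(r-1)e_i$, $z=\lambda se_i$. There $y_l=0$ and $\tau_{l,\pm}=2$ for $l\ne i$, while $\tau=\lambda$ and $y_i=2r-2\ge4$.

This point lies strictly inside every half-space occurring in $A_{i,s}$ when $\lambda=1$. The same holds for $C_{i,s}$ when $\lambda=3$, and for $D_{i,s}$ when $\lambda=2r$. Each piece is thus a union of convex sets containing a common ball. This proves (a) for every $S$.

*Size.* For $u\in\{\pm1\}^r$, the value $g_S(0,u)$ is $1$ if $u\in S$ and $0$ otherwise. Suppose every $g_S$ is approximated with error less than $1/2$ by a network with at most $h$ hidden neurons.

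All these networks embed in the architecture with $h$ ReLU units and one output unit, in which each unit reads all inputs and all earlier units. It has at most $(h+1)(h+2r+1)$ parameters. After subtracting $1/2$ from the output, it shatters the $2^r$ points $(0,u)$. By F3,
$$2^r=O\big((h+1)^2(h+2r+1)\big),$$
so $h=\Omega(2^{r/3})$. This proves (b) for some $S$.

For the converse, F2 gives at most $2^k$ minima, each of at most $k\le q$ components. Now apply F1. ∎

### B.10 Proof of Theorem 4

In this proof, $f_i$ denotes the component on the piece $X_i$. Write the inequalities as $a\cdot x\le b$, and discard those with $a=0$. If some piece has no inequalities left, then $p$ is affine. So assume $N\ge q$.

*A direction.* Let $\Lambda$ be $2$ plus the ratio of the largest to the smallest nonzero absolute value among the entries of the rows $a$. Put $d=(1,\Lambda,\dots,\Lambda^{n-1})$. The last nonzero term of $a\cdot d$ dominates the others, so $a\cdot d\ne0$ for every row.

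Some piece contains $td$ for arbitrarily large $t$, and all its rows then satisfy $a\cdot d<0$. Find any piece whose rows have this property, and call it $X_1$. For every $x$, it contains $x+td$ for all large $t$. Put $\gamma_i=(\nabla f_i-\nabla f_1)\cdot d$.

*A formula.* The set $I_i(x)=\{t\ge0:x+td\in X_i\}$ is the possibly empty interval with endpoints
$$L_i(x)=\max\Big(0,\ \max_{a\cdot d<0}\frac{b-a\cdot x}{a\cdot d}\Big),\qquad U_i(x)=\min_{a\cdot d>0}\frac{b-a\cdot x}{a\cdot d},$$
where $(a,b)$ ranges over the inequalities of $X_i$.

The continuous function $t\mapsto(p-f_1)(x+td)$ vanishes for large $t$ and has slope $\gamma_i$ on $I_i(x)$. In particular, $\gamma_i=0$ whenever $U_i=+\infty$. The intervals cover $[0,\infty)$, and two intervals with different slopes share at most one point. Integrating the slope gives
$$p(x)=f_1(x)-\sum_{\gamma\ne0}\gamma\cdot\operatorname{length}\Big(\bigcup_{i:\,\gamma_i=\gamma}I_i(x)\Big).\tag{3}$$

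Interior points of $I_i(x)$ correspond to interior points of $X_i$. For pieces with disjoint interiors, (3) therefore becomes
$$p=f_1-\sum_{i:\,\gamma_i\ne0}\gamma_i\,\sigma(U_i-L_i).$$

*The network.* For each $i$ with $\gamma_i\ne0$, compute $L_i$ and $\max(L_i,U_i)$. This replaces an empty interval by a point and changes no length. By F1, these values can be computed and brought to a common depth with $O(N+q\log N)$ neurons and $O(\log N)$ layers.

Within each group of equal $\gamma_i$, sort the left and the right endpoints separately using F4. Each round of comparisons costs $O(q)$ neurons over all groups. Lemma 6 then gives the lengths in (3) with one more layer. The value $f_1(x)$ is carried alongside.

*Running time.* Computing $d$, the slopes and the affine functions in $L_i$ and $U_i$ takes $O(nN)$ operations. Grouping the slopes takes $O(q\log q)$ comparisons. The remaining wiring takes polynomial time and involves no further arithmetic on the input. For rational input, every number produced has polynomial bit length. The algorithm is therefore strongly polynomial. ∎
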